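# The Sharp Law of Robustness for Two-Layer ReLU Networks, with an Application to Student-oriented Teacher Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A distillation teacher should reproduce the true label distribution of its own training inputs, so it must not fit the noise in their labels. Lipschitz regularization has been proposed for this purpose. Bubeck, Li and Nagaraj conjectured how much of it is needed: a two-layer network with $k$ neurons that fits $n$ random labels should have Lipschitz constant at least $c\sqrt{n/k}$. We prove this conjecture for ReLU networks on the sphere, with an absolute constant and no logarithmic loss. The result holds for all $n$ and $k$, in every dimension $d\ge2$, and for arbitrary weights. The main step is a compression theorem showing that a constant number of bits per weight suffices to describe the hidden directions of a Lipschitz network, up to a remainder that cannot fit noise. Consequently, an $L$-Lipschitz teacher trained with cross-entropy learns the label distribution of its training data with excess error $O(L\sqrt{k/n})$, even when it has far more parameters than samples.

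## 1 Introduction

In knowledge distillation, a student is trained on the soft predictions of a teacher (Hinton et al., 2015). These predictions help to the extent that they approximate the true label distribution (Menon et al., 2021; Dao et al., 2021). The student usually sees the teacher's own training inputs, where a large teacher may simply return the one-hot labels.

Dong, Liu and Shang (2022) asked whether empirical risk minimization (ERM) can avoid this failure, and proposed Lipschitz and consistency regularization. Their guarantee assumes a particular generative model of features, and several of its error terms do not vanish as the sample grows. It leaves open how the Lipschitz constant, the size of the teacher and the sample size must be related.

For pure label noise, this relation is the *law of robustness* conjectured by Bubeck, Li and Nagaraj (2021, Conjecture 1):

> With high probability, every two-layer network $f$ with $k$ neurons that fits random signs at $n$ random points of the unit sphere has $\mathrm{Lip}(f)\ge c\sqrt{n/k}$ on the sphere.

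The best previous bound for ReLU networks with arbitrary weights is $c\sqrt{n/(k\log(Cknd))}$, due to Shmalo (2026), who leaves the conjectured bound open. The logarithm is the number of bits spent on each weight when the network is discretized. Since neurons can cancel one another, there is no evident reason why fewer bits should suffice. The loss also leaves undecided the main prediction of the conjecture, that a bounded Lipschitz constant requires $\Omega(n)$ neurons.

Our contributions are as follows.

- We prove the conjecture for ReLU, and hence for every continuous piecewise-linear activation (Theorems 3.7 and 4.1). Approximate fitting is covered too.
- We prove a compression theorem for the directions of a Lipschitz ReLU network, with no separation or conditioning assumption (Lemma 3.5).
- We give a dimension-free guarantee for Lipschitz-constrained teacher training under data reuse, for an arbitrary label distribution (Theorem 4.2).

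## 2 Preliminaries

The inputs $x_1,\dots,x_n$ are independent and uniform on the unit sphere $S\subset\mathbb R^d$, with $d\ge2$. Labels $y_i\in[K]$ are drawn independently from the true label distributions $p^*(x_i)$.

**Teacher networks.** Let $\mathcal N_k$ be the set of functions on $S$ of the form
$$f(x)=a_0+w_0\cdot x+\sum_{l=1}^k a_l\,(w_l\cdot x-b_l)_+,$$
with unrestricted real parameters. We write $\mathrm{Lip}(f)$ for the Euclidean Lipschitz constant on $S$ only.

**Correlation with noise.** For fixed $\xi_1,\dots,\xi_n\in[-1,1]$, put
$$Z(f)=\sum_{i=1}^n\xi_i\Big(f(x_i)-\int f\Big),$$
where integrals use the uniform probability measure on $S$.

**Research questions.**

1. *How large can $Z(f)$ be for a Lipschitz network chosen after seeing the data?*
2. *When does a Lipschitz teacher trained by ERM learn $p^*$ on its training inputs?*

Sections 3 and 4 answer these in turn. All proofs are in Appendix A.

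## 3 Theoretical Limit on Fitting Label Noise

### 3.1 Notations and Problem Setup

**Notation.** The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants, and $d_0$ is a sufficiently large absolute constant. The Gaussian width of a set $U$ is $\mathrm{gw}(U)=\mathbb E\sup_{u\in U}|g\cdot u|$, where $g$ is a standard Gaussian vector.

**Harmonics.** We write $f_j$ for the degree-$j$ spherical harmonic component of $f$, and $N_j$ for the dimension of the space of such harmonics. Gradients are tangential unless stated otherwise. Our norm on functions is
$$\|f\|^2=\int|\nabla f|^2=\sum_{j\ge1}\|f_j\|^2.$$
Let $G_j$ be the Gegenbauer polynomial with $G_j(1)=1$. For $j\ge1$ and $w\in S$, set
$$\tau_j^2=\frac{j(j+d-2)}{d-1},\qquad p_j=\sqrt{N_j}\,G_j,\qquad z_j(w)(x)=\frac{p_j(w\cdot x)}{\sqrt{j(j+d-2)}}.$$
Then $\langle z_j(w),z_j(w')\rangle=G_j(w\cdot w')$. The degree-$j$ component of a neuron with direction $w$ is a multiple of $z_j(w)$. We call $z_j(w)-z_j(w')$ a *dipole*.

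**Smoothing.** The heat semigroup $P_s$ multiplies $f_j$ by $e^{-s\tau_j^2}$ and does not increase Lipschitz constants. For $0<\theta\le1$, define
$$\mathcal A_\theta f=\big(\nabla P_{\theta^2}f(x_i)\big)_{i\le n}\in\mathbb R^{nd},\qquad \mathcal K_\theta=\{\mathcal A_\theta f: f\in\mathcal N_k,\ \mathrm{Lip}(f)\le1\}.$$

### 3.2 A Hypothetical Case: Polynomial Neurons

If the activation were a polynomial, we could count parameters without discretizing them. Call the image of a polynomial map of degree at most $q$ on $\mathbb R^p$ a *$(p,q)$-family*. The following tool uses the moment method of Barvinok (2002).

**Lemma 3.1 (Polynomial families).**

(a) Let $U$ be a subset of a $(p,q)$-family. Let $\zeta$ be a random linear functional with $\mathbb E|\zeta(u)|^r\le(R\sqrt r)^r$ for all $u\in U$ and $r\ge1$. Then $\mathbb E\sup_U|\zeta|\lesssim R\sqrt{p\log 2q}$.

(b) Let $\mathcal K$ lie in the Euclidean ball of radius $R$. Suppose $\mathcal K\subset\bigcup_{\nu\le M}(V_\nu+\mathcal C)$, where each $V_\nu$ is a $(p,q)$-family. Then
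$$\mathrm{gw}(\mathcal K)\lesssim R\sqrt{p\log 2q+\log M}+\mathrm{gw}(\mathcal C).$$

A network has $O(kd)$ parameters, while $Z(f)$ has fluctuations of order $\sqrt{n/d}$ for a fixed 1-Lipschitz $f$. The dimension therefore cancels.

**Proposition 3.2 (Noise correlation in the hypothetical case).** If ReLU is replaced by a polynomial of degree $q\ge1$, then
$$\mathbb E\sup_{\mathrm{Lip}(f)\le1}|Z(f)|\lesssim\sqrt{nk\log 2q}.$$

### 3.3 Realistic Case: ReLU Neurons

Truncating a ReLU network in the uniform norm requires a degree that grows with $d$, which brings back a logarithm. We take a different route, and first pass to smoothed gradients.

**Lemma 3.3 (Reduction to gradients).**
$$\mathbb E\sup_{f\in\mathcal N_k,\ \mathrm{Lip}(f)\le1}|Z(f)|\lesssim d^{-1/2}\sum_{\theta=1,\frac12,\frac14,\dots}\theta\ \mathbb E\,\mathrm{gw}(\mathcal K_\theta).$$

Next we use the kink of the activation. A small group of neurons cannot cancel at high degrees without also cancelling at low degrees.

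**Lemma 3.4 (A few ReLUs cannot be smooth).** Let $d\ge d_0$ and $m,J\ge2$. Let $F$ be a sum of at most $m$ neurons $a(w\cdot x-b)_+$ with $|w|=1$, $0\le b<1$ and $|a|\sqrt{1-b^2}\le2$. Then
$$\|F_{\ge2}\|^2\lesssim m^{14}\tau_J\big(\|F_{\ge J}\|^2+m^{-d/3}\big).$$

Large groups can cancel, but only when their directions are related, and related directions are cheap to describe. Applying this alternative at every scale gives our main structural result. From now on,
$$\Delta=1+\frac{\log k}{\log d}.$$

**Lemma 3.5 (Compression of directions).** There is an absolute constant $C_0$ with the following property. Let $d\ge d_0$ and $0<\eta<1/2$, and let $J_0\ge\max\{(2\Delta)^{C_0},k^{C_0/d}\}$ be a power of two. Then there is a collection $\mathcal T$ of at most $\eta^{-Ckd}$ sets, each containing at most $k$ unit vectors, such that the following holds.

For every $f\in\mathcal N_k$ with $\mathrm{Lip}(f)\le1$, there are a set $T\in\mathcal T$ and at most $k$ pairs $w_e,w_e'\in S$ with $|w_e-w'_e|\le\max\{\eta,J_0^{-1/3}\}$, for which every $f_j$ with $j\ge2$ has an expansion
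$$f_j=\sum_{t\in T}\beta_t(j)z_j(t)+\sum_e\alpha_e(j)\big(z_j(w_e)-z_j(w'_e)\big)\tag{1}$$
satisfying
$$\sum_e|\alpha_e(j)|\,|w_e-w_e'|\lesssim j^{20}\big(J_0^{-1/10}+\eta J_0\big)\sqrt k.\tag{2}$$

We will take $\eta$ to depend only on the smoothing scale $\theta$. The number of bits per weight then does not depend on $n$, $k$ or $d$.

The dipoles in (1) may be aimed at particular training points. The next lemma shows that each can be aimed at only about $d$ points, chosen from a short list of possible sets.

**Lemma 3.6 (Dipoles on the sample).** Let $d\ge d_0$, $0<\theta\le1$ and $H\ge Cd\log(2/\theta)$. With probability at least $1-Ce^{-H}$, there is a collection $\mathcal O$ of at most $e^{CH}$ subsets of $[n]$, each of size at most $CH$, with the following property. For all $w,w'\in S$ with $|w-w'|\le c\theta^4$, some $O\in\mathcal O$ satisfies, for every $j\ge1$,
$$\sum_{i\notin O}\big|\nabla\big(z_j(w)-z_j(w')\big)(x_i)\big|^2\lesssim\theta^{-8}j^9e^{\theta^2j}\,n\,|w-w'|^2.$$

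At the exceptional points, we treat the dipole's coefficients as additional free parameters and use Lemma 3.1. At all other points, smoothing overcomes the factor $e^{\theta^2j}$. This leads to the main theorem.

**Theorem 3.7 (Noise correlation of Lipschitz ReLU networks).** For all $n,k\ge1$, $d\ge2$ and $\xi\in[-1,1]^n$,
$$\mathbb E\sup_{f\in\mathcal N_k,\ \mathrm{Lip}(f)\le1}|Z(f)|\le C\sqrt{nk}.$$
Moreover, the supremum is at most $C\sqrt{nk}$ with probability at least $1-e^{-kd}$.

## 4 Consequences for Teacher Training

**The cost of memorizing noise.** Our first consequence is the conjectured law.

**Theorem 4.1 (Sharp law of robustness).** Let $y_1,\dots,y_n$ be independent uniform signs, independent of the inputs, and let $0<\varepsilon\le1$. With probability at least $1-e^{-kd}-2e^{-\varepsilon n/4}$, every $f\in\mathcal N_k$ with $\frac1n\sum_i(f(x_i)-y_i)^2\le1-\varepsilon$ satisfies
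$$\mathrm{Lip}(f)\ge c\,\varepsilon\sqrt{n/k}.$$

Exact fitting is the case $\varepsilon=1$. A width-$k$ network with a continuous piecewise-linear activation having $b\ge1$ breakpoints belongs to $\mathcal N_{bk}$, so these activations are covered as well.

**Learning the true label distribution.** For a vector of logits $f=(f^1,\dots,f^K)$, define the error on the training inputs by
$$\mathcal E_n(f)=\frac1n\sum_{i}\mathrm{KL}\big(p^*(x_i)\,\|\,\mathrm{softmax}f(x_i)\big).$$

**Theorem 4.2 (Teacher error under data reuse).** Let $\mathcal F$ be a class of teachers whose logits satisfy $f^a\in\mathcal N_k$, $\mathrm{Lip}(f^a)\le L$ and $|\int f^a|\le B$. Let $\hat f$ minimize the empirical cross-entropy over $\mathcal F$. For every $p^*$,
$$\mathbb E\,\mathcal E_n(\hat f)\le\inf_{f\in\mathcal F}\mathbb E\,\mathcal E_n(f)+CK\,\frac{L\sqrt k+B}{\sqrt n}.$$

Now consider any student whose loss vector $\ell(x)$ lies in $[0,1]^K$. Pinsker's and Jensen's inequalities give
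$$\Big|\frac1n\sum_i\big(\mathrm{softmax}\hat f(x_i)-p^*(x_i)\big)\cdot\ell(x_i)\Big|\le\sqrt{\mathcal E_n(\hat f)/2}.$$
When $\mathcal E_n(\hat f)$ is small, the distillation objective is therefore close to the ideal objective of Menon et al. (2021), simultaneously for all such students.

**Summary.** For fixed $K$ and $B$, the excess error vanishes once $L^2k/n\to0$, however large the parameter count $kd$ is.

For fixed $L\ge10$ and $B\ge1$, this condition is also necessary. Take two equally likely classes, $k\le n\le\mathrm{poly}(d)$ with $d$ large, and the full class $\mathcal F$. With high probability, one neuron per point fits $k$ labels and vanishes at the other inputs, with Lipschitz constant at most 10 (Bubeck et al., 2021, Section 3.2). So the minimal cross-entropy is at most $\log2-ck/n$. The logit difference $h$ of the minimizer then has $\frac1n\sum_i|h(x_i)|\gtrsim k/n$, and
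$$\mathcal E_n(\hat f)=\frac1n\sum_i\log\cosh\big(h(x_i)/2\big)\gtrsim(k/n)^2.$$

## 5 Related Work

**Teacher overfitting.** Menon et al. (2021) explain distillation through estimation of the label distribution. Dao et al. (2021) handle data reuse by cross-fitting. Dong et al. (2022) argue that a Lipschitz teacher can reuse its data directly. Theorem 4.2 proves this for two-layer teachers with spherical inputs, with no model for the labels.

**Laws of robustness.** Bubeck et al. (2021) proved their conjecture for a spectral proxy of the Lipschitz constant, for $n\approx d$, and for degree-$q$ polynomial activations at width about $d^{q-1}$. Bubeck and Sellke (2021) proved a law for general architectures with polynomially bounded weights, up to logarithms. Peter (2026) weakened its concentration hypothesis.

The closest work is Shmalo (2026), which removes the weight bound for piecewise-linear two-layer networks at the cost of one logarithm. It also gives log-free bounds for every Lipschitz activation at very small widths. We use its observation that the Lipschitz constant bounds each kink.

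**Techniques.** Lemma 3.3 uses the rotation argument of Maurey and Pisier (Pisier, 1986). Counting crossings along a circle, as in Lemma 3.4, is familiar from noise sensitivity (Kane, 2011). Diakonikolas and Kane (2020) showed that directions satisfying many approximate polynomial relations have small covers. That principle motivates Lemma 3.5, whose proof uses a variant of orthogonal matching pursuit (Pati et al., 1993).

## 6 Conclusion and Future Work

We proved the law of robustness for two-layer ReLU networks at the conjectured order, and derived a dimension-free guarantee for a teacher that reuses its training data. The main remaining question is the sharp law for an arbitrary Lipschitz activation, where Lemma 3.4 is unavailable.

## Appendix A. Proof

### A.1 Facts about the sphere

We use the following standard facts (Dai and Xu, 2013).

- Averaging over the points at angle $h$ multiplies $f_j$ by $G_j(\cos h)$.
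- On $[-1,1]$, we have $|G_j|\le1$, $|G_j'|\le G_j'(1)=\tau_j^2$ and $|G_j''|\le\tau_j^4$. In particular, $\|z_j(w)-z_j(w')\|\le\tau_j|w-w'|$. If $d\ge3$ and $j\ge1$, then $|G_j(0)|\le1/2$.
- We have $\max\{j,j^2/d\}\le\tau_j^2\le\min\{j^2,j+2j^2/d\}$.
- We have $(j/d)^{d-2}\le N_j\le\sum_{i\le j}N_i\le(e+ej/d)^d$, and $|\nabla f_j(x)|\le\sqrt{N_j}\|f_j\|$.

Let $X$ be one coordinate of a uniform point of $S$, and let $\Phi(s)=\mathbb P(|X|>s)$. The density of $X$ is proportional to $(1-s^2)^{(d-3)/2}$. For large $d$, this gives
$$\mathbb P(1-X^2\le a^2)\le a^{d-1},\qquad\Phi(\cos h)\ge(h/\pi)^{d-1}\quad(0\le h\le\pi/2),\tag{3}$$
$$\Phi(s)\ge e^{-Cds^2}\quad(d^{-1/2}\le s\le\tfrac12),\qquad\Phi((1+\epsilon)s)\le2e^{-\epsilon ds^2/2}\Phi(s)\quad(0<\epsilon\le1).\tag{4}$$

We also need a bound on $M_j(s)=\max_{|y|\le s}|p_j(y)|$:
$$M_j(s)^2\,\Phi(s)\lesssim\tau_j.\tag{5}$$
To prove it, let $\psi(h)\propto\sin^{d-2}h$ be the density of the polar angle, let $\Psi$ be its distribution function, and put $y(h)=p_j(\cos h)$. By log-concavity, $\Psi/\psi$ is increasing, so $\Psi\lesssim\psi/\sqrt d$ on $[0,\pi/2]$. We have $\int y^2\psi=1$ and $\int y'^2\psi=(d-1)\tau_j^2$. Integrating $(y^2\Psi)'=y^2\psi+2yy'\Psi$ gives $y^2\Psi\lesssim\tau_j$ on that interval. Since $\Phi$ is decreasing, (5) follows.

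### A.2 Lemma 3.1 and Proposition 3.2

*Proof of Lemma 3.1.* For (a), we may assume that $U$ is finite. As $\zeta$ varies, the functions $\zeta^r$ on $U$ span a space of dimension $N\le\binom{p+qr}{p}$. Choose $u_1,\dots,u_N\in U$ to maximize the absolute evaluation determinant of a basis. By Cramer's rule, the Lagrange basis at these points is bounded by 1 on $U$. Hence
$$\mathbb E\sup_U|\zeta|^r\le\sum_{a\le N}\mathbb E|\zeta(u_a)|^r\le N(R\sqrt r)^r.$$
Take $r=\lceil p\log2q\rceil$, for which $N^{1/r}\lesssim1$.

For (b) with $\mathcal C=\{0\}$, combine (a), Gaussian concentration and a union bound. In general, Sudakov's inequality covers $\mathcal C$ by $\exp(C\,\mathrm{gw}(\mathcal C)^2/R^2)$ balls of radius $R$ with centers in $\mathcal C$. Write a point of $\mathcal K$ as
$$v+u=(v+u_0)+(u-u_0),$$
where $v\in V_\nu$, $u\in\mathcal C$, and $u_0$ is a center near $u$. The first term lies in $V_\nu+u_0$ and has norm at most $2R$, so the previous case applies. The second lies in $\mathcal C-\mathcal C$. ∎

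*Proof of Proposition 3.2.* The networks form a $(Ckd,q+1)$-family in a space of polynomials. For fixed 1-Lipschitz $f$, concentration on the sphere shows that $Z(f)$ is subgaussian at scale $C\sqrt{n/d}$. Apply Lemma 3.1(a). ∎

### A.3 Lemma 3.3

*Proof.* With uniform convergence,
$$f-\int f=(I-P_\infty)P_1f+\sum_{\theta=\frac12,\frac14,\dots}(I-P_{3\theta^2})P_{\theta^2}f.$$
Each $P_s$ is a mixture of the operators $S_h$ that average at angle $h$. The mixing law has $\mathbb E\cos h=e^{-s}$, so $\mathbb Eh\lesssim\min\{1,\sqrt s\}$. It suffices to prove, for $F=P_{\theta^2}f$, that
$$\mathbb E\sup_f|Z(F-S_hF)|\lesssim h\,d^{-1/2}\,\mathbb E\,\mathrm{gw}(\mathcal K_\theta).$$

Let $u_i$ be independent uniform unit tangent vectors at $x_i$, and put $x_i(s)=x_i\cos s+u_i\sin s$. The pair $(x_i(s),x_i'(s))$ has the same law as $(x_i,u_i)$. Jensen's inequality and integration over $s\in[0,h]$ bound the left side by
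$$h\,\mathbb E\sup_f\Big|\sum_i\xi_i\nabla F(x_i)\cdot u_i\Big|.$$
The contraction principle removes the $\xi_i$. A standard Gaussian tangent vector equals $u_i$ times an independent length whose mean is at least $c\sqrt d$. One more application of Jensen's inequality finishes the proof. ∎

### A.4 Lemma 3.4

*Proof.* Let $u$ be the Euclidean gradient of $F$. Subtract a linear function from $F$ so that $\int u=0$; this leaves $F_{\ge2}$ unchanged. By (3), a neuron is active on a set of measure at most $(1-b^2)^{(d-1)/2}$. Thus $(\mathbb E|u|^4)^{1/4}\le4m$.

Put $\Omega(x)=x\wedge u(x)$. Its coordinates are rotational derivatives of $F$, so $\mathbb E|\Omega_j|^2=\|F_j\|^2$. For a vector-valued function $V$ and a uniform pair $x,x'$ at angle $h$, write
$$\omega_V(h)=\mathbb E|V(x)-V(x')|^2=2\sum_j\big(1-G_j(\cos h)\big)\mathbb E|V_j|^2.$$

A great circle crosses the hyperplanes of the neurons at most $2m$ times, and $u$ is constant between crossings. Dividing an arc into $N$ equal steps and applying Cauchy–Schwarz gives
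$$\omega_u(Nh)\le2mN\,\omega_u(h)\qquad(Nh\le\pi/2).$$
Set $h_0=\pi/(2\lceil2\tau_J\rceil)$ and $h=h_0/N$, with $N$ to be chosen. Then
$$\omega_u(h_0)\le2mN\omega_u(h),\qquad\mathbb E|u|^2\le\omega_u(\pi/2)\lesssim(m/h)\,\omega_u(h).\tag{6}$$

Next, consider the identity
$$\Omega(x')-\Omega(x)=x'\wedge\big(u(x')-u(x)\big)+(x'-x)\wedge u(x).\tag{7}$$
Together with (6), it gives $\omega_\Omega(h_0)\lesssim mN\omega_u(h)$. For $j<J$ and $s\le h_0$, the quantity $1-G_j(\cos s)$ is comparable to $\tau_j^2s^2$. Therefore
$$\omega_\Omega(h)\lesssim\|F_{\ge J}\|^2+N^{-2}\omega_\Omega(h_0)\lesssim\|F_{\ge J}\|^2+(m/N)\,\omega_u(h).$$

The function $u$ takes at most $m^d$ values, one on each cell of the hyperplane arrangement. By (3) and a union bound, outside an event of probability $m^{3-d}$, every difference $y$ of two such values satisfies $|x'\wedge y|\ge m^{-3}|y|$. Use (7) off this event and the fourth moment bound on it. This gives
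$$m^{-6}\omega_u(h)\lesssim\omega_\Omega(h)+h^2\mathbb E|u|^2+m^{-d/3}\lesssim\|F_{\ge J}\|^2+(m/N)\,\omega_u(h)+m^{-d/3}.$$
Choose $N=\lceil Cm^7\rceil$ to absorb the middle term. The lemma follows from (6) and $\|F\|^2\le\mathbb E|u|^2$. ∎

### A.5 Lemma 3.5

*Proof.* Write $f$ as an affine function plus at most $k$ neurons $\varphi_l=a_l(w_l\cdot x-b_l)_+$ with $|w_l|=1$, $0\le b_l<1$ and distinct hyperplanes. This is possible because $y_+=y+(-y)_+$.

At a generic point of the $l$-th hyperplane in $S$, the gradient of $f$ jumps by $|a_l|\sqrt{1-b_l^2}$. This number is therefore at most 2, as observed by Shmalo (2026). It follows that $|\nabla\varphi_l|\le2$, and so
$$(\varphi_l)_j=\alpha_l(j)z_j(w_l),\qquad|\alpha_l(j)|\le2.$$

Distances between directions will mean $\mathrm{dist}(w,w')=\min|w\pm w'|$. Fix $\delta=10^{-3}$ and $\lambda=d^{-1/20}$. For each *level* $J=J_0,2J_0,4J_0,\dots$, define
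$$m_J=J^\delta,\qquad r_J=J^\delta\min\{J^{-1/2},d/J\},\qquad\rho_J=J^{4\delta}r_J.$$
A level is *coarse* if $J<d^\delta$, and *fine* otherwise. By the choice of $C_0$, every level exceeds any absolute constant that we need.

Checking the ranges $J\le d$, $d\le J\le d^2$ and $J\ge d^2$ shows that $\tau_J^{1/2}\min\{J^{-1/2},d/J\}\lesssim J^{-1/8}$. Hence
$$2\rho_J\,J^{9\delta}\tau_J^{1/2}\le J^{-1/10}.\tag{8}$$

**Step 1: Directions that are cheap to describe.** We build sets $T_J\supset T_{2J}$ by descending through the levels. Start with $T_J=\emptyset$ at all fine levels with $m_J>k$. At each remaining level, abbreviate $m=m_J$ and $\rho=\rho_J$.

Call a neuron *crowded* if the ball of radius $\rho/4$ about its direction contains the directions of at least $m$ neurons. Take a maximal disjoint collection of these balls. Round their centers to a fixed $\rho/2$-net and add them to $T_J$. Every crowded neuron is now within $\rho$ of $T_J$. We added at most $k/m$ points, and there are at most $\exp(Ckd\log J/m)$ possible outcomes.

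At a coarse level, we add further points as follows. For each neuron, maintain a subspace $U_l$, initially zero. Call $l$ *live* if $w_l$ is at distance more than $\rho/4$ from $U_l$. In that case, let $v_l$ be the normalized projection of $w_l$ onto $U_l^\perp$. For $y\in S$, put
$$I(y)=\{l\text{ live}:|v_l\cdot y|\ge\lambda\}.$$
As long as possible, choose a vector $y$ of either of the following kinds, and adjoin it to $U_l$ for all $l\in I(y)$:

- an *old* vector $y\in T_{2J}$ with $I(y)\ne\emptyset$;
- a *new* vector $y\in S$ with $\sum_{l\in I(y)}(v_l\cdot y)^2\ge m$.

Each update multiplies the squared distance from $w_l$ to $U_l$ by at most $1-(v_l\cdot y)^2$. For each $l$, the sum of $(v_l\cdot y)^2$ over its updates is therefore $O(\log J)$. So the procedure stops, uses $O(k\log J/m)$ new vectors, and adjoins at most $s=\lceil C\lambda^{-2}\log J\rceil$ vectors to each $U_l$.

Every adjoined vector is at distance at least $\lambda$ from the previous subspace. By Cramer's rule, the projection of $w_l$ onto $U_l$ is a combination of the adjoined vectors with coefficients at most $\lambda^{-s}$ in absolute value. For each neuron that is no longer live, record the indices of these vectors and the coefficients, rounded to multiples of $\rho/(8s)$. Since $\log k\le\Delta\log d\le d^\delta\log d$, there are at most $e^{Ck\sqrt d}$ possible records.

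Given the record and $T_{2J}$, the tuple of rounded projections is an affine function of the new vectors. It lies in an affine space of dimension $O(kd\log J/m)$, and each entry has norm at most 2. Round the tuple to a $\rho/8$-net of this bounded set, measuring distance by the largest Euclidean distance between entries. Normalize the entries and add them to $T_J$. The error before normalization is at most $\rho/2$, so every neuron that is not live is within $\rho$ of $T_J$.

At termination, the live neurons satisfy
$$v_l\cdot w_l\ge\rho/4,\qquad|v_l\cdot t|<\lambda\quad(t\in T_{2J}),\qquad\sum_{l\in I(y)}(v_l\cdot y)^2\le m\quad(y\in S).\tag{9}$$
Sum the last inequality over $y=w_{l'}$. This shows that all but $k/m$ live neurons also satisfy
$$\sum_{l':\,|v_l\cdot w_{l'}|\ge\lambda}(v_l\cdot w_{l'})^2\le m^2.\tag{10}$$
Add a point of the fixed $\rho/2$-net near each exception. Now every neuron farther than $\rho$ from $T_J$ satisfies (9) and (10).

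There are $O(\log d)$ coarse levels, and $\sum_J\log^2J/m_J\lesssim1$. Thus $|T_{J_0}|\le kd$, and the number of possible sets $T_{J_0}$ is at most
$$\exp\Big(Ckd\sum_J\frac{\log^2J}{m_J}+Ck\sqrt d\log d\Big)\le e^{Ckd}.$$
Let $\mathcal T$ consist of all sets of at most $k$ points taken from the union of one possible $T_{J_0}$ and a fixed $\eta$-net. It has the required size.

**Step 2: Clusters and dipoles.** Join two neurons at level $J$ if their distance is at most $r_J$. Call the connected components *clusters*. A cluster is *active* if it contains a neuron farther than $\rho_J$ from $T_J$. Choose one such neuron as its *pivot*.

A pivot is not crowded, and $m_Jr_J\le\rho_J/4$. So an active cluster has fewer than $m_J$ members and diameter at most $m_Jr_J$. All its members are farther than $\frac34\rho_J\ge\rho_{2J}$ from $T_J$. Consequently, its subclusters at all higher levels are active.

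An active cluster at level $J$ is a *root* if $J=J_0$ or its parent at level $J/2$ is inactive. The roots partition the neurons. Using $z_j(-w)=(-1)^jz_j(w)$, choose signs within each root so that its distances are Euclidean.

For an active cluster $c$, let $w_c$ be the direction of its member of smallest index, and put
$$f_c=\sum_{l\in c}\varphi_l,\qquad\alpha_c(j)=\sum_{l\in c}\alpha_l(j).$$
Draw an *edge* from $w_c$, with coefficient $\alpha_c(j)$, as follows.

- If $c$ is not a root, the edge ends at the direction representing its parent.
- If $c$ is a root at level $J>J_0$, it ends at a nearest point $t_c\in\pm T_{J/2}$.
- If $c$ is a root at level $J_0$, it ends at a nearest point $t_c$ of the $\eta$-net.

An edge of the first two kinds leaving level $J$ has length at most $\rho_{J/2}\le2\rho_J\le J_0^{-1/3}$. Discard edges of length zero. Each neuron then starts at most one edge. At sufficiently high levels, each cluster has a single direction, so telescoping gives (1).

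**Step 3: Two estimates that imply (2).** Let $A_J(j)^2=\sum_c\alpha_c(j)^2$, where the sum is over the active clusters at level $J$. With the same range of summation, we claim that
$$\sum_c\|f_{c,j}\|^2\le2\|f_j\|^2+j^{-2}\qquad(J\le j<2J),\tag{11}$$
$$A_J(j)\le J^{9\delta}\tau_J^{1/2}\qquad(2\le j\le J^{1/20}).\tag{12}$$
By (8), estimate (12) implies, for $J>J_0$ and $2\le j\le J^{1/20}$,
$$\Big(\sum_{e\text{ leaving level }J}\alpha_e(j)^2|w_e-w_e'|^2\Big)^{1/2}\le J^{-1/10}.\tag{13}$$

If $J<j^{20}$, apply (12) at the level in $[j^{20},2j^{20})$ and use Cauchy–Schwarz within clusters. This gives $A_J(j)\lesssim j^{20}$. Thus each level $J>J_0$ contributes $O(\sqrt k\,j^{20}J^{-1/10})$ to (2), and level $J_0$ contributes $O(\sqrt k\,j^{20}\eta J_0)$. Summing proves (2).

We prove (11) and (12) by downward induction. Estimate (11) at fine levels is proved directly in Step 4. At a coarse level, Step 5 derives it from (12) at higher levels. Estimate (12) holds at all sufficiently high levels because $A_J(j)\le2k$.

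Suppose that (11) holds at all levels $J'\ge J$, and (12) at all levels $J'>J$. Split each active level-$J$ cluster into its subclusters at each level $J'$. Since $\|f\|\le1$, estimate (11) gives $\sum_c\|f_{c,\ge J}\|^2\lesssim m_J$. Also, $km_J^{-d/3}\le1$. Lemma 3.4 yields
$$\sum_c\|f_{c,\ge2}\|^2\lesssim J^{15\delta}\tau_J.$$
The difference $f_{c,j}-\alpha_c(j)z_j(w_c)$ is the sum of the dipoles on the edges below $c$. By (13), for $2\le j\le J^{1/20}$,
$$A_J(j)\lesssim J^{7.5\delta}\tau_J^{1/2}+\sqrt{m_J}\,\tau_j\sum_{J'>J}J'^{-1/10}\lesssim J^{7.5\delta}\tau_J^{1/2}.$$
This proves (12) at level $J$.

**Step 4: Estimate (11) at fine levels.** Let $J\le j<2J$. Suppose two directions have distance greater than $r_J$, and let $h\in(0,\pi/2]$ be the angle between their lines. Then $h\ge r_J$ and $\sin^2h\ge r_J^2/2$.

If $J\le d^2$, use Laplace's formula
$$G_j(\cos h)=\mathbb E(\cos h+\mathrm iY\sin h)^j,$$
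where $Y$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Splitting at $1-Y^2=J^{-\delta}$ and using (3) gives
$$|G_j(\cos h)|\le e^{-J^\delta/4}+J^{-\delta(d-2)/2}.$$
If $J>d^2$, use (3), (5) and the lower bound on $N_j$ to get
$$G_j(\cos h)^2\lesssim\frac jh\Big(\frac{\pi d}{jh}\Big)^{d-2}\lesssim J^2(\pi J^{-\delta})^{d-2}.$$

At a fine level, $J\ge\max\{d^\delta,(2\Delta)^{C_0},k^{C_0/d}\}$. Since $\log k\le\Delta\log d$, both cases give $|G_j(\cos h)|\le(kJ)^{-10}$ when $C_0$ and $d_0$ are large.

All inner products between neurons in different clusters therefore total $O(J^{-10})$ in absolute value. Apply $\|f_j\|^2\ge2\langle F,f_j\rangle-\|F\|^2$ with $F=\sum_cf_{c,j}$ to obtain (11).

**Step 5: Estimate (11) at coarse levels.** Here the correlations between clusters are too numerous to discard. We suppress them by inserting a power of $v_l\cdot x$ into a test function for each cluster.

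Fix $J\le j<2J$. Omit the argument $j$ from the coefficients and the subscript $J$ from $m,r,\rho$. Put $J'=J^{100}$ and $q=\lceil200\Delta\rceil\le J^\delta$. Telescoping only as far as level $J'$ gives
$$f_j=\sum_{b\text{ active at }J'}\alpha_bz_j(w_b)+\sum_{\text{roots }b\text{ at levels}>J'}\alpha_bz_j(t_b)+\sum_{e\text{ leaving levels}>J'}\alpha_e\big(z_j(w_e)-z_j(w_e')\big).\tag{14}$$
Every $t_b$ here belongs to $\pm T_{2J}$. For an active cluster $c$ at level $J$, define the following sums over its level-$J'$ subclusters:
$$F_c=\sum_{b\subset c}\alpha_bz_j(w_b),\qquad Q_c(x)=\sum_{b\subset c}\alpha_b(w_b\cdot x)^j,\qquad\mu_c=\sum_{b\subset c}|\alpha_b|.$$
By (12) and (13) at higher levels,
$$\sum_c\mu_c^2\le J^{103},\qquad\sum_c\|f_{c,j}-F_c\|^2\lesssim J^{-17}.\tag{15}$$

*Tensor estimates.* Identify homogeneous polynomials with symmetric tensors, and write $|\cdot|$ for the Hilbert–Schmidt norm. The orthogonal projection onto harmonic polynomials of degree $j$ is (Dai and Xu, 2013, Chapter 1)
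$$\Pi Q=\sum_{i\le j/2}\frac{(-1)^i\,|x|^{2i}\,\mathsf L^iQ}{2^i\,i!\prod_{a=1}^i(d+2j-2-2a)},$$
where $\mathsf L$ is the Euclidean Laplacian. By rotation invariance, we may identify $z_j(w)$ isometrically with $\gamma\Pi(w\cdot x)^j$ for a constant $\gamma>0$.

Let $Q$ be a product of $j$ linear forms of unit norm. Then $\mathsf L^iQ$ is a sum of at most $j^{2i}$ products of $j-2i$ of these forms, with coefficients in $[-1,1]$. The tensor $|x|^{2i}$ has norm at most $d^{i/2}$. Hence
$$|\Pi Q-Q|\le j^2/\sqrt d\le J^{-400},\tag{16}$$
and in particular $1\le\gamma\le2$.

Suppose further that $u\cdot x$ occurs $p$ times in $Q$. Let $y_1,\dots,y_j$ be unit vectors, all but $p'$ of which satisfy $|u\cdot y_a|\le\kappa$, where $j/\sqrt d\le\kappa\le1$. The same expansion gives
$$|\langle\Pi Q,y_1\otimes\dots\otimes y_j\rangle|\le\sum_i\frac{(j^2/d)^i}{2^i\,i!}\,\kappa^{(p-p'-2i)_+}\le2\kappa^{p-p'}.\tag{17}$$

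*The test functions.* Let $\bar w$ be the direction of the pivot of $c$. Let $v_c$ be its vector from (9), with sign chosen so that $v_c\cdot\bar w\ge\rho/4$. Define
$$B_c(x)=\Big(\frac{v_c\cdot x}{v_c\cdot\bar w}\Big)^q\sum_{b\subset c}\alpha_b(w_b\cdot\bar w)^q(w_b\cdot x)^{j-q},\qquad\Psi_c=\gamma\Pi B_c.$$
We first show that
$$\|\Psi_c-F_c\|\le\|F_c\|/10+J^{-200}\mu_c.\tag{18}$$

Put $s=\bar w\cdot x$. Decompose polynomials into orthogonal components $s^{j-p}R$, where $R$ is homogeneous of degree $p$ on $\bar w^\perp$. Such a component has squared norm $|R|^2/\binom jp$.

For $(w_b\cdot x)^j$, these squared norms form a binomial distribution with mean at most $j(mr)^2\le2J^{4\delta}$. So the part of $Q_c$ with $p>p_0:=20J^{4\delta}$ has norm at most $e^{-J^{4\delta}}\mu_c$.

The map $Q_c\mapsto B_c$ contracts $q$ times with $\bar w$ and then multiplies by $(s+u\cdot x)^q$, where $u\perp\bar w$ and $|u|\le4/\rho$. Its operator norm is at most $(4/\rho)^q\le J^q$. It sends $s^{j-p}R$, for $p\le p_0$, to
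$$\big(1-O(qp/j)\big)\Big(1+\frac{u\cdot x}{s}\Big)^qs^{j-p}R.$$
On the components with $p\le p_0+q$, multiplication by $(u\cdot x)/s$ has norm at most
$$\max_p|u|\sqrt{\frac{p+1}{j-p}}\lesssim J^{-3\delta}.$$
Consequently,
$$|B_c-Q_c|\lesssim J^{-2\delta}|Q_c|+J^qe^{-J^{4\delta}}\mu_c.$$
By (16), $|Q_c|\le|\Pi Q_c|+J^{-400}\mu_c$. This proves (18).

*Interactions.* Put $\kappa_c(y)=\max\{|v_c\cdot y|,\lambda\}^{q/4}$. Since $\lambda^{q/4}\le k^{-2}$, properties (9) and (10) give
$$\sum_c\kappa_c(y)\le m+1\quad(y\in S),\qquad\sum_l\kappa_c(w_l)\le m^2+1,\qquad\kappa_c(t)\le k^{-2}\quad(t\in T_{2J}).\tag{19}$$

We pair $\Psi_c$ with the terms of (14) outside $c$, and with the terms of $B_{c'}$ for $c'\ne c$. For an edge, expand
$$w^{\otimes j}-w'^{\otimes j}=\sum_{a=0}^{j-1}w^{\otimes a}\otimes(w-w')\otimes w'^{\otimes(j-1-a)}.$$
In each resulting product, all but at most $q$ factors are at distance greater than $r$ from every member of $c$. Applying (17) with $u=w_b$ gives the bound
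$$2(1-r^2/2)^{j-2q}\le2e^{-J^{2\delta}/4}.$$
Apply (17) also with $u=v_c$, $p=q$ and $p'\le1$, and take the geometric mean of the two bounds. The factor $e^{-J^{2\delta}/8}$ absorbs all normalizations, which are at most $CjJ^{2q}$. We obtain
$$|\langle\Psi_c,\Psi_{c'}\rangle|\le J^{-200}\mu_c\mu_{c'}\Big(\kappa_c(v_{c'})+\sum_{l\in c'}\kappa_c(w_l)\Big),$$
$$|\langle\Psi_c,f_j-f_{c,j}\rangle|\le J^{-200}\mu_c\Big(\sum_l\nu_l\kappa_c(w_l)+\frac Ck\Big).$$

Here $\nu_l$ is the total weight attached to neuron $l$ in (14). It consists of $|\alpha_b|$ if $l$ represents an active level-$J'$ cluster $b$, plus $|\alpha_e||w_e-w_e'|$ for each edge with endpoint $l$. The term $C/k$ accounts for the points of $T_{2J}$, whose total weight is $O(k)$.

A neuron is an endpoint of at most $m_{J''}$ edges leaving level $J''$. Thus (12) and (13) give $(\sum_l\nu_l^2)^{1/2}\lesssim J^{51}$. Schur's test, with (15) and (19), now yields
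$$\sum_{c\ne c'}|\langle\Psi_c,\Psi_{c'}\rangle|+\sum_c|\langle\Psi_c,f_j-f_{c,j}\rangle|\lesssim J^{-50}.$$

Finally, put $\Psi=\sum_c\Psi_c$. By (15) and (18),
$$
\begin{aligned}
\|f_j\|^2&\ge2\langle\Psi,f_j\rangle-\|\Psi\|^2\\
&\ge\sum_c\big(\|f_{c,j}\|^2-\|\Psi_c-f_{c,j}\|^2\big)-O(J^{-50})\\
&\ge\frac12\sum_c\|f_{c,j}\|^2-O(J^{-17}).
\end{aligned}
$$
This proves (11) and completes the induction. ∎

### A.6 Lemma 3.6

*Proof.* If $n\le CH$, take $\mathcal O=\{[n]\}$. Otherwise, define $s_*$ by $n\Phi(s_*)=H$. For large $C$, we have $s_*\ge s_0:=d^{-1/2}$ and $\ell:=\log(n/H)\ge1$.

Let $Q$ be a large absolute constant, and put $\epsilon=c_1\theta^4$ with $c_1$ small. Fix an $\epsilon/(2Q)$-net of $S$ with at most $e^H$ points. Take the constant in the statement small enough that $|w-w'|\le\epsilon/(2Q)$.

With probability at least $1-Ce^{-H}$, both of the following hold.

1. For every net point $\tilde w$ and every $s\le s_*$, at most $Cn\Phi(s)$ indices satisfy $|\tilde w\cdot x_i|>s$.
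2. For every $I\subset[n]$ of size $N\ge1$ and every $y\in S$,
$$\sum_{i\in I}(y\cdot x_i)^2\lesssim\frac{H+N\log(en/N)}{d}.$$

The first follows from Chernoff's bound at the thresholds $n\Phi(s)=2^aH$ and a union bound. The second follows from the operator norm bound for a matrix with independent subgaussian rows (Vershynin, 2018, Theorem 4.6.1) and a union bound over $I$.

Let $N(s)$ be the maximum over $y\in S$ of the number of indices with $|y\cdot x_i|>Qs$. This vanishes if $s\ge1/Q$. By property 2 and (4), for large $Q$,
$$N(s)\le\max\{H/(ds^2),\ n\Phi(s)^2\}\le n\Phi(s)\qquad(s_0\le s\le s_*).$$
If $N(s_*)>0$, then (4) gives $\ell\lesssim ds_*^2$. Hence $N(s_*)\lesssim H/\ell$. There are at most $e^{CH}$ subsets of $[n]$ of size $O(H/\ell)$.

Given $w,w'$, let $\tilde w$ be a net point nearest to $w$. Let $y,y'$ be unit vectors along $w-w'$ and $w-\tilde w$. Set
$$\sigma_i=\max\big\{s_0,\ |\tilde w\cdot x_i|,\ |y\cdot x_i|/Q,\ |y'\cdot x_i|/Q\big\},\qquad O=\{i:\sigma_i>s_*\}.$$
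The preceding bounds show that $|O|\lesssim H$ and that at most $e^{CH}$ sets $O$ occur. They also give
$$\#\{i:\sigma_i>s\}\lesssim n\Phi(s)\qquad(s_0\le s\le s_*).$$

Both $|w\cdot x_i|$ and $|w'\cdot x_i|$ are at most $(1+\epsilon)\sigma_i$. Apply Markov's polynomial inequality to $p_j$ and $p_j'$ on this interval. Since $|y\cdot x_i|\le Q\sigma_i$ and $\sigma_i\ge d^{-1/2}$, we get
$$\big|\nabla\big(z_j(w)-z_j(w')\big)(x_i)\big|\lesssim j^4M_j\big((1+\epsilon)\sigma_i\big)\,|w-w'|.$$

Put $s_a=(1+\epsilon)^as_0$. Chebyshev's growth bound for polynomials gives $M_j(s_{a+2})\le e^{Cj\sqrt\epsilon}M_j(s_{a-1})$. Group the indices outside $O$ by the intervals $[s_a,s_{a+1}]$. By (4) and (5),
$$
\begin{aligned}
\sum_{i\notin O}M_j\big((1+\epsilon)\sigma_i\big)^2
&\lesssim n\tau_je^{Cj\sqrt\epsilon}\sum_{a\ge0:\ s_a\le s_*}\frac{\Phi(s_a)}{\Phi(s_{a-1})}\\
&\lesssim nj\,e^{Cj\sqrt\epsilon}\sum_{a\ge0}e^{-c\epsilon^2a}\lesssim nj\,\theta^{-8}e^{\theta^2j}.
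\end{aligned}
$$
Combining the last two displays proves the lemma. ∎

### A.7 Theorem 3.7

*Proof.* By Lemma 3.3, the expectation bound follows from
$$\mathbb E\,\mathrm{gw}(\mathcal K_\theta)\lesssim\theta^{-3/4}\sqrt{nkd}.\tag{20}$$

**High degrees.** Put $D=\lceil Cd\theta^{-5/4}\rceil$. For $j>D$,
$$e^{-\theta^2\tau_j^2}\sqrt{N_j}\le e^{-\theta^2j^2/d}(e+ej/d)^{d/2}\le j^{-3}.$$
Thus $|\mathcal A_\theta f_j|\le j^{-3}\sqrt n$. These vectors lie in a $(k(d+1),j+1)$-family. By Lemma 3.1, all degrees above $D$ together contribute $O(\sqrt{nkd})$ to the width.

It remains to treat $\mathcal K'=\{\mathcal A_\theta f_{\le D}\}$, which lies in a ball of radius $C\sqrt n$.

**Two immediate cases.** If $d<d_0$, then $\mathcal K'$ lies in a $(CkD,D+1)$-family, and Lemma 3.1 gives (20). If $k\ge(e+eD/d)^d$, then $\mathcal K'$ lies in a linear space of dimension at most $k$, and (20) holds again. We may therefore assume that $d\ge d_0$ and $k^{1/d}\lesssim\theta^{-2}$.

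**The main case.** Let $b$ be a sufficiently large absolute constant. Apply Lemma 3.5 with
$$(b\Delta/\theta)^b\le J_0<2(b\Delta/\theta)^b,\qquad\eta=c\,\theta^{3b+56}.$$
Its hypotheses hold, and its edges are short enough for Lemma 3.6. Fix $H\ge Cd\log(2/\theta)$ and work on the event of that lemma. Let $O_e\in\mathcal O$ be the set assigned to edge $e$.

Using (1) for $\Delta<j\le D$, split $\mathcal A_\theta f_{\le D}$ into four parts.

1. The degrees at most $\Delta$ lie in a fixed linear space of dimension at most $2d^\Delta=2kd$.
2. The terms $z_j(t)$ lie in a space of dimension at most $kD$, determined by $T$.
3. At an index $i\in O_e$, edge $e$ contributes the tangential projection of a linear combination of $w_e$ and $w_e'$. Regard the two coefficients and the two directions as free parameters. Given the sets $O_e$, all these contributions lie in a $(CkH,2)$-family.
4. The contributions of each edge $e$ at indices outside $O_e$ form the remainder. Let $\mathcal C$ be the set of all such remainders.

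The sum of the first three parts lies in one of at most $\eta^{-Ckd}e^{CkH}\le e^{C'kH}$ families, each with $O(kD+kH)$ parameters and degree 2.

To bound the width of $\mathcal C$, fix $j$ and consider all vectors
$$\mathbf 1_{O^c}\,\frac{\mathcal A_\theta\big(z_j(w)-z_j(w')\big)}{|w-w'|},$$
where $O$ is assigned to $w,w'$ by Lemma 3.6. Since $\tau_j^2\ge j$, their norms are at most $C\theta^{-4}j^{9/2}e^{-\theta^2j/2}\sqrt n$. For each $O$, they lie in a $(2d+1,j+1)$-family. By Lemma 3.1, their Gaussian width is at most
$$C\theta^{-4}j^5e^{-\theta^2j/2}\sqrt{nH}.$$
Together with (2), this gives
$$\mathrm{gw}(\mathcal C)\lesssim\sqrt{nkH}\ \theta^{-4}\big(J_0^{-1/10}+\eta J_0\big)\sum_{j>\Delta}j^{25}e^{-\theta^2j/2}.$$

The sum is $O(\theta^{-52})$, and $J_0^{-1/10}\le\theta^{56}$. In the term containing $\eta J_0$, use $J_0\lesssim(j/\theta)^b$ for $j>\Delta$. This removes the dependence on $\Delta$:
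$$J_0\sum_{j>\Delta}j^{25}e^{-\theta^2j/2}\lesssim\theta^{-3b-52}.$$
Our choice of $\eta$ therefore gives $\mathrm{gw}(\mathcal C)\lesssim\sqrt{nkH}$.

By Lemma 3.1(b), $\mathrm{gw}(\mathcal K')\lesssim\sqrt{nk(D+H)}$ with probability at least $1-Ce^{-H}$. Integrating over $H$ proves (20).

**Concentration.** The supremum in the theorem is a $\sqrt n$-Lipschitz function of $(x_1,\dots,x_n)$ in the Euclidean product metric. By the log-Sobolev inequality on a product of spheres (Ledoux, 2001), it exceeds its mean by $u$ with probability at most $e^{-cdu^2/n}$. Take $u=C\sqrt{nk}$. ∎

### A.8 Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Let $\bar y$ be the mean of the labels. By Hoeffding's inequality, $\bar y^2\le\varepsilon/2$ except with probability $2e^{-\varepsilon n/4}$.

Condition on the labels and set $\xi_i=(y_i-\bar y)/2$. These numbers lie in $[-1,1]$ and sum to zero. The mean squared error is at least the empirical variance of $y-f$, so
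$$1-\varepsilon\ge1-\bar y^2-\frac4nZ(f).$$
Hence $Z(f)\ge\varepsilon n/8$. With probability at least $1-e^{-kd}$, Theorem 3.7 gives $Z(f)\le C\,\mathrm{Lip}(f)\sqrt{nk}$ for all $f\in\mathcal N_k$. ∎

*Proof of Theorem 4.2.* Put $\xi_i=1(y_i)-p^*(x_i)$, where $1(y_i)$ is the one-hot label. Up to a term independent of $f$, the empirical cross-entropy equals $\mathcal E_n(f)-\frac1n\sum_i\xi_i\cdot f(x_i)$. Thus, for any fixed $f\in\mathcal F$,
$$\mathbb E\,\mathcal E_n(\hat f)\le\mathbb E\,\mathcal E_n(f)+\frac1n\sum_{a=1}^K\mathbb E\sup_{g\in\mathcal F}\sum_i\xi_i^a\,g^a(x_i).$$

Fix $a$ and condition on the inputs. The $\xi_i^a$ are independent, centered and in $[-1,1]$, so they are conditional expectations of independent uniform signs. By Jensen's inequality, replacing them with those signs can only increase the expected supremum. The signs are independent of the inputs.

Split $g^a$ into its mean and its centered part. The mean contributes at most $B\sqrt n$. By Theorem 3.7, the centered part contributes at most $CL\sqrt{nk}$. ∎

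## Appendix B. Limitations

Bubeck, Li and Nagaraj state their conjecture for every Lipschitz activation. We prove it for continuous piecewise-linear activations, with a constant depending only on the number of breakpoints. The general case is not settled here.

Our inputs are uniform on the sphere and our networks have one hidden layer. The absolute constants are very large, so the results give a scaling law and do not prescribe a numerical regularization weight. Theorem 4.2 concerns an empirical risk minimizer and does not address how to compute one.
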